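# The sum-rate penalty in Slepian–Wolf coding at exponentially small error: a converse for large symmetric alphabets and better codes for additive sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Warsi's one-shot bounds for distributed source coding leave a gap of order $\ln(1/\varepsilon)$ in the sum rate. When $\varepsilon$ is exponentially small, this gap is linear in the blocklength. We study how far it can be closed for memoryless sources.

First, we prove a converse for arbitrary encoders on the $q$-ary symmetric source with fixed agreement probability, as $q\to\infty$. If the encoders together save $o(\ln q/\sqrt q)$ nats per letter, the random binning exponent is optimal up to $o(1/\sqrt q)$. When both savings have order $1/\sqrt q$, this is strictly stronger than any bound obtained by merging the encoders or by revealing one source to the decoder.

Second, for every additive source over a finite field with nonuniform noise of full support, we construct nonlinear codes that beat Csiszár's expurgated exponent. They do so whenever both encoders compress and the sum rate lies in the expurgation range. For a four-letter source, they beat every code with a linear encoder.

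## 1 Introduction

We study distributed source coding at very small error probability. Alice observes $X$ and Bob observes $Y$. Without communicating, they send messages of $\ell_A$ and $\ell_B$ nats to Charlie, who must recover $(X,Y)$ with probability at least $1-\varepsilon$. Warsi [1] proves that $\ell_A+\ell_B\ge H_0^\varepsilon[XY]$ is necessary. His achievability bound asks for $H_0^{\varepsilon/6}[XY]+\ln(6/\varepsilon)$.

A joint encoder needs no additive penalty. Our question is what penalty separate encoders must pay on a fixed memoryless source.

Our sources consist of $n$ independent pairs of $q$-ary letters. We describe a code by its *savings* $r_A,r_B$, where
$$\ell_A=n(\ln q-r_A),\qquad \ell_B=n(\ln q-r_B),\qquad R=r_A+r_B .$$
A sequence of codes has *exponent* $E$ if its error probability is at most $e^{-nE+o(n)}$.

**Symmetric sources:** Fix $\beta\in(0,1)$. Each letter of $X$ is uniform. The corresponding letter of $Y$ agrees with it with probability $\beta$, and is otherwise uniform on the other $q-1$ symbols. Put
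$$s=\sqrt{\frac{\beta}{(1-\beta)q}},\qquad E_\infty=\ln\frac1{1-\beta},$$
$$E_0=\ln q-2\ln\Big(\sqrt\beta+\sqrt{(1-\beta)(q-1)}\Big)=E_\infty-2s+O(1/q).$$
Random binning attains the exponent $E_0-R$. Our main result is the following.

**Theorem 1** (Converse). *For every $\beta\in(0,1)$ and $\eta>0$ there are $c>0$ and $q_0$ with the following property. Let $q\ge q_0$ and $0<R\le c\ln q/\sqrt q$. For all sufficiently large $n$, every code for the symmetric source with $\ell_A+\ell_B\le n(2\ln q-R)$ has error probability*
$$\varepsilon\ge e^{-n(E_0-R+\eta s)} .$$

To interpret this, take $r_A=\gamma_As$ and $r_B=\gamma_Bs$ with fixed $\gamma_A,\gamma_B>0$. Write an exponent as $E_\infty-(d+o(1))s$ as $q\to\infty$. Section 4.3 gives the following comparison.

| Setting | Optimal $d$ |
|---|---|
| One encoder observes both sources | $\gamma_A+\gamma_B$ |
| Charlie is given $Y$ | $2+\gamma_A$ |
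| Charlie is given $X$ | $2+\gamma_B$ |
| Two separate encoders | $2+\gamma_A+\gamma_B$ |

For a target $d=2+\gamma$ with $0<\gamma\le2$, the first three settings allow both parties to save $\gamma s$. In fact they must share this saving. In one-shot terms, for fixed $\gamma>0$ and $\varepsilon=e^{-n(E_0-\gamma s)}$,
$$\min(\ell_A+\ell_B)=H_{1/2}[XY]+\ln\frac1\varepsilon+o(sn)=H_0^\varepsilon[XY]+(2+o(1))sn,\tag{1}$$
where $n\to\infty$ first and then $q\to\infty$. This determines, to leading order, how much Warsi's sum-rate converse can be raised for these sources.

**Related work:** For fixed $\varepsilon$, Chen, Effros and Kostina [2] obtain third-order asymptotics, and Jose and Kulkarni [3] give improved finite-blocklength converses. The optimal exponent is known near the boundary of the Slepian–Wolf region [4, 5]. The rates in Theorem 1 lie beyond the critical rate, whose saving is asymptotic to $\frac12s\ln q$.

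For a single encoder, tightness of random coding beyond the critical rate is known in several cases, including the Poisson channel [6] and certain binary symmetric channels [7]. We know of no earlier two-encoder converse that lies below all three single-encoder exponents. In a related zero-error problem, Chumbalov and Romashchenko [8] improve the counting bound on the sum rate, but assume that one encoder is linear.

Our proof uses Marton's sequential coupling [9] and the conditionally independent copies of Zhang and Yeung [10].

**Additive sources:** Now let $Y$ be uniform over a finite field, and let $X=Y+Z$ with independent noise $Z$. Linear codes attain the expurgated exponent $E_{\rm ex}(R)$ of Csiszár [11]. It improves on random binning for $R<R_{\rm ex}$ (see Definition 2). We show that the encoders can relabel part of the noise nonlinearly, although neither observes it. See Definitions 2 and 3 for $\Lambda_\rho$ and rank.

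**Theorem 2** (Achievability). *Let $n=n_0+n_1$, let $Y$ be uniform on $\mathbb F_q^n$, and let $X=Y+(Z_0,Z_1)$, where $Y$, $Z_0\in\mathbb F_q^{n_0}$ and $Z_1\in\mathbb F_q^{n_1}$ are independent. Let $\pi$ be a permutation of $\mathbb F_q^{n_1}$ of rank at most $r$. Suppose the integers $m_A,m_B$ satisfy*
$$r\le m_A\le n_0,\qquad n-m_A\le m_B\le n+n_1-r.$$
*Then for every $\rho\ge1$ there is a code with messages of $m_A$ and $m_B$ field symbols and error probability at most*
$$e^{\Lambda_\rho[Z_0]+\Lambda_\rho[\pi(Z_1)]}\,q^{-\rho(m_A+m_B-n)}+e^{\Lambda_\rho[Z_0]}\,q^{-\rho(m_A-r)}.\tag{2}$$

**Theorem 3.** *Consider a memoryless additive source whose noise has full support and is not uniform. If $r_A,r_B>0$ and $R<R_{\rm ex}$, then an exponent strictly larger than $E_{\rm ex}(R)$ is achievable.*

**Theorem 4.** *There are a memoryless additive source on $\mathbb F_2^2$ with full support and a pair of savings at which some code sequence has a strictly larger exponent than every sequence with at least one $\mathbb F_2$-linear encoder.*

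Theorem 3 covers the doubly symmetric binary source for every crossover probability in $(0,1/2)$. The gain can be small, and it is consistent with the tolerance in Theorem 1.

**Related work:** With full side information at the decoder, nonlinear codes are known to improve on linear codes or on expurgated exponents for certain sources [12, 13]. Our gain has a different origin, since it requires both encoders to compress. The masking step is borrowed from private simultaneous messages [14] and perfect randomized encodings [15]. Here the mask is part of the data, and the parties share it only up to noise.

## 2 One-shot bounds at small error

The results of [1] are as follows. Error $\varepsilon$ is achievable if $\ell_A$, $\ell_B$ and $\ell_A+\ell_B$ exceed, respectively,
$$H_0^{\varepsilon/6}[X|Y],\qquad H_0^{\varepsilon/6}[Y|X],\qquad H_0^{\varepsilon/6}[XY]$$
by $\ln(6/\varepsilon)$. Conversely, they must be at least the same three entropies with smoothing parameter $\varepsilon$. Each converse inequality comes from a problem with one encoder.

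The standard analysis of random binning [16] gives a companion bound. Under maximum-likelihood decoding, two distinct pairs contribute at most $\sqrt{p(x,y)p(x',y')}$ times the probability that their messages coincide. For symmetric and additive sources with $r_A,r_B\ge0$, summing gives
$$\varepsilon\le e^{-n(E_0-R)}+e^{-n(E_0-r_A)}+e^{-n(E_0-r_B)}\le3e^{-n(E_0-R)},\tag{3}$$
where $nE_0=2n\ln q-H_{1/2}[XY]$.

## 3 Notation and Definition

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h$ for binary entropy. The Rényi entropy is $H_\alpha[Z]=(1-\alpha)^{-1}\ln\sum_zp_Z(z)^\alpha$. The quantity $H_0^\varepsilon[Z]$ is the least log-cardinality of a set of probability at least $1-\varepsilon$. We often use the identity
$$I[\xi;\zeta]-I[\xi;\zeta|V]=H[V]-H[V|\xi]-H[V|\zeta]+H[V|\xi\zeta].\tag{4}$$

**Definition 1** (Pattern). A pattern is a word of length $n$ in which some symbols are replaced by $*$. Its size $|T|$ counts the remaining symbols. We write $T\subset x$ if $x$ agrees with all of them. For a set $U$ of positions, $|T\setminus U|$ counts the symbols of $T$ outside $U$.

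**Definition 2** (Expurgated exponent). For $Z$ taking values in a finite vector space, put
$$B_Z(d)=\sum_z\sqrt{p_Z(z)p_Z(z+d)},\qquad \Lambda_\rho[Z]=\rho\ln\sum_dB_Z(d)^{1/\rho}.$$
The quantity $\Lambda_\rho$ is additive over independent components. Let $\tilde Z$ have distribution proportional to $\sqrt{p_Z}$, and let $\Delta$ be the difference of two independent copies of $\tilde Z$. Then
$$\Lambda_\rho[Z]=H_{1/2}[Z]+(\rho-1)H_{1/\rho}[\Delta].\tag{5}$$
For a noise letter $Z\in\mathbb F_q$, define
$$E_{\rm ex}(R)=\sup_{\rho\ge1}\{\rho(\ln q-R)-\Lambda_\rho[Z]\},\qquad R_{\rm ex}=\ln q-H[\Delta].$$

**Definition 3** (Rank). A permutation $\pi$ of $\mathbb F_q^m$ has rank at most $r$ if there are a map $\psi:\mathbb F_q^m\to\mathbb F_q^r$, matrices $M_y$ and vectors $c_y$ such that
$$\pi(x-y)=M_y\psi(x)+c_y\quad\text{for all }x,y.$$
Taking $\psi(x)$ to be the indicator vector of $x$ shows that the rank is at most $q^m$. Rank is subadditive over disjoint blocks.

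## 4 Distributed source coding of symmetric sources

### 4.1 Proof of Theorem 1

We construct a random pair of bins containing two source pairs, each with about $sn$ agreements. One of the two must be decoded wrongly. The main difficulty is that such collisions might be concentrated in a few pairs of bins. Lemma 3 excludes this.

Throughout, $q$ is large, and $n$ is large in terms of $q$ and $R$. Implied constants depend only on $\beta$. An $o(sn)$ term is negligible as $n\to\infty$ and then $q\to\infty$.

Fix $\theta\in(0,1/2)$ with $2\theta\ln(3e/\theta)<\eta/2$, and put
$$u=sn\ln q,\qquad j=\Big\lceil\Big(1-\frac1{\ln q}\Big)sn\Big\rceil,\qquad \omega=\frac R{s\ln q}+\frac{\ln\ln q}{\ln q}.$$
The choice of $c$ and $q_0$ makes $\omega$ as small as we wish. We may assume
$$\ln(1/\varepsilon)\ge n(E_0-R),\tag{6}$$
since otherwise there is nothing to prove.

#### Part I: Collisions force errors

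Choose $r_A,r_B\ge0$ with sum $R$ such that the encoders use at most $q^ne^{-nr_A}$ and $q^ne^{-nr_B}$ messages. By symmetry, assume $r_B\ge R/2$.

Cut each of Alice's bins into *groups* of $\lceil e^{nr_A}/2\rceil$ words, discarding the remainder. At most half of all words are discarded. Do the same for Bob. If $F$ and $G$ are groups of Alice and Bob, at most one pair in $F\times G$ is decoded correctly.

**Lemma 1.** *Consider any joint distribution of groups $F,G$ and two distinct pairs in $F\times G$. Suppose both pairs have at least $k$ agreements, where $k$ may be random. Then*
$$\ln(1/\varepsilon)\le nE_\infty+2n\ln q-H[FG]-2\,\mathbb E[k]\ln(sq).$$

*Proof.* Let $(X_*,Y_*)$ be one of the two pairs that is decoded wrongly. Its distribution is supported on a set of source probability $\varepsilon$. Hence
$$\ln(1/\varepsilon)\le D(p_{X_*Y_*}\|p_{XY})=-\mathbb E\ln p_{XY}(X_*,Y_*)-H[X_*Y_*].$$
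The pair determines $(F,G)$, and its source probability is at least $q^{-2n}(1-\beta)^n(sq)^{2k}$. ∎

#### Part II: Planting a collision

Let $\xi=(F,X_1,X_2)$ consist of a uniform group of Alice and two independent uniform members of it. Let $\zeta=(G,Y_1,Y_2)$ consist of a uniform group of Bob and a uniform ordered pair of *distinct* members. Then
$$H[F]\ge n(\ln q-r_A)-\ln2,\qquad H[G]\ge n(\ln q-r_B)-\ln2,\tag{7}$$
$$H[\xi]+H[\zeta]\ge n(2\ln q+R)-O(1).\tag{8}$$

Obtain patterns $W^A=(W_1^A,W_2^A)$ from $(X_1,X_2)$ by keeping each symbol independently with probability $s$. Obtain $W^B$ from $(Y_1,Y_2)$ in the same way.

We will couple $W^A$ and $W^B$. Given both, we draw $\xi$ and $\zeta$ independently from their conditional distributions given $W^A$ and $W^B$, respectively. Let $W=(W_1,W_2)$ retain the symbols on which $W^A$ and $W^B$ coincide. Thus $W_i\subset X_i$ and $W_i\subset Y_i$.

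**Lemma 2.** *The coupling can be chosen so that the expected Hamming distance between $W^A$ and $W^B$ is $O(nq^{-2/3})$, and the same bound holds for $H[W^A|W]$, $H[W^B|W]$ and $I[\xi;\zeta|W]$.*

*Proof.* Let $\mu$ give probability $1-s$ to $*$ and $s/q$ to each symbol. Shearer's inequality [17] says that $\mathbb E_SH[X_S]\ge sH[X]$ if the independent random set $S$ contains each position with probability $s$. Therefore
$$
\begin{aligned}
D(p_{W^A}\|\mu^{2n})&\overset a\le s(n\ln q-H[X_1])+s(n\ln q-H[X_2|W_1^A])\\
&\overset b\le s^2n\ln q+2,
\end{aligned}
$$
where $a$ follows from the chain rule and Shearer's inequality, and $b$ uses $H[X_i]\ge n\ln q-\ln2$ and $I[X_2;W_1^A]\le sn\ln q$.

Generate $W^A$ one letter at a time. Couple each letter maximally with a fresh letter of distribution $\mu$. If $\nu$ is its conditional distribution given the past, the probability of a mismatch is at most
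$$\sum_{v\ne*}|\nu(v)-\mu(v)|\le\sqrt{2\big(1-\nu(*)+s\big)D(\nu\|\mu)} .$$
This uses Cauchy–Schwarz and $\sum_v(\sqrt{\nu(v)}-\sqrt{\mu(v)})^2\le D(\nu\|\mu)$. By Cauchy–Schwarz again, the expected number of mismatches is at most
$$\sqrt{8sn(s^2n\ln q+2)}=O\big(nq^{-3/4}\sqrt{\ln q}\big).$$

Couple $W^B$ to the same sequence of distribution $\mu^{2n}$. The triangle inequality bounds its distance from $W^A$. Fano's inequality, applied letter by letter, bounds both conditional entropies by $O(nq^{-3/4}\ln^{3/2}q)$. Finally, $\xi$ is independent of $(\zeta,W)$ given $W^A$, so $I[\xi;\zeta|W]\le H[W^A|W]$. ∎

#### Part III: Counting the collisions

We prove the next lemma in Section 4.2.

**Lemma 3.** *Suppose (6) holds and $\omega$ is sufficiently small in terms of $\beta$ and $\theta$. With probability $1-O(\ln^{-2}q)$, all of the following hold:*

*(a) $j\le|W_i|\le(1+1/\ln q)sn$ for $i=1,2$;*

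*(b) no pair in $F\times G$ other than $(X_1,Y_1)$ and $(X_2,Y_2)$ has $j$ or more agreements;*

*(c) $(X_i,Y_i)$ has fewer than $|W_i|+\theta sn$ agreements for $i=1,2$.*

On this event, $(F,G)$ determines the two planted pairs up to order. In any case there are at most $e^{2Rn}$ choices for them. Hence
$$H[\xi\zeta|FG]=o(sn).\tag{9}$$

On the same event, $W_i$ omits at most $\theta sn$ of at most $3sn$ agreements. This leaves at most $(3e/\theta)^{\theta sn}$ choices for it, given $(\xi,\zeta)$. Off the event there are $e^{O(u)}$ choices, unless some $|W_i|$ exceeds $2sn$. That last possibility has probability tending to zero with $n$, and leaves at most $4^n$ choices for $W$. Thus
$$H[W|\xi\zeta]\le\eta sn/2+o(sn).\tag{10}$$

We now have
$$
\begin{aligned}
I[\xi;\zeta]&\overset a=I[\xi;\zeta|W]+I[W;\xi]-H[W|\zeta]+H[W|\xi\zeta]\\
&\overset b\le2sn\ln q-2nh(s)+\eta sn/2+o(sn)\\
&=2sn\ln(sq)-2sn+\eta sn/2+o(sn).
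\end{aligned}
$$
Here $a$ is (4). Step $b$ follows from Lemma 2, (10), and the relations
$$I[W;\xi]\le I[W^A;\xi]\le2sn\ln q,\qquad H[W|\zeta]\ge2nh(s)-H[W^B|W].$$

By (8) and (9),
$$H[FG]\ge n(2\ln q+R)-I[\xi;\zeta]-o(sn).$$
Apply Lemma 1 with $k=\min_i|W_i|$. Lemma 2 gives $\mathbb E[k]\ge sn-O(nq^{-2/3})$. The terms containing $\ln(sq)$ cancel up to $o(sn)$, leaving
$$\ln(1/\varepsilon)\le n(E_\infty-2s-R+\eta s/2)+o(sn)\le n(E_0-R+\eta s).$$
This completes the proof. ∎

### 4.2 Proof of Lemma 3

The law of large numbers, Lemma 2 and Markov's inequality show that (a) fails with probability at most $\ln^{-2}q$.

Suppose that, with probability at least $\ln^{-2}q$, (a) holds and one specified condition among (b), (c) for $i=1$, and (c) for $i=2$ fails. We derive a contradiction.

If that condition is (b), choose an offending pair $(X_3,Y_3)$. Otherwise put $(X_3,Y_3)=(X_1,Y_1)$. Condition on the failure event and on the most likely pattern of equalities among the $X_i$ and among the $Y_i$. The conditioning event has probability $\Omega(\ln^{-2}q)$. Append $X_3$ to $\xi$ and $Y_3$ to $\zeta$.

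All quantities below refer to this conditional distribution. Write $a\lesssim b$ for $a\le b+O(\omega u)$, and $a\approx b$ if both directions hold. In particular, $Rn\approx0$ and $sn\ln\ln q\approx0$.

**Basic estimates.** Conditioning multiplies each point probability by at most $O(\ln^2q)$. So (7) persists up to $O(\ln\ln q)$. We also have
$$I[\xi;\zeta|W]\approx0,\qquad H[W|\xi]\gtrsim u,\qquad H[W|\zeta]\gtrsim u.\tag{11}$$

To check this, note first that the entropy and information bounds of Lemma 2 grow by at most a factor $O(\ln^2q)$ under conditioning. Next, the original $\xi$ was uniform, and every value of $W^A$ compatible with (a) had conditional probability at most $s^{2j}$. After conditioning, its entropy given the original $\xi$ is therefore at least $2j\ln(1/s)-O(\ln\ln q)\gtrsim u$. The same applies to Bob. Appending $X_3$ and $Y_3$ changes these quantities by at most $Rn$.

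Put $K=\lceil\ln q\rceil$. In Claims 1 and 2, $T$ is a random pattern with $|T|\le3sn$ and $T\subset X_i$ for a fixed $i$. Both claims also hold on Bob's side.

**Claim 1.** *Suppose $\Theta$ determines $\xi$ and a set $U$ of at most $3K^2sn$ positions. Then*
$$H[T|\Theta]\lesssim\tfrac12\,\mathbb E|T\setminus U|\ln q,\qquad H[T]\lesssim\tfrac32\,\mathbb E|T|\ln q.$$

*Proof.* Given $\Theta$, the positions of $T$ determine it. Compare their distribution with the product distribution that selects positions in $U$ with probability $K^{-2}$ and other positions with probability $q^{-1/2}$. The negative log-probability under the latter is at most
$$2|T|\ln K+\tfrac12|T\setminus U|\ln q+2K^{-2}|U|+2nq^{-1/2}.$$
Gibbs' inequality proves the first bound. For the second, describe the positions using $U=\emptyset$, and spend a further $\ln q$ on each symbol. ∎

**Claim 2.** *Suppose $H[V]=O(u)$. There is a set $U$ of at most $3K^2sn$ positions, determined by $(\xi,V)$, such that*
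$$I[T;\xi|V]\gtrsim\mathbb E|T\setminus U|\ln q .$$

*Proof.* Let $p_t$ be the probability, given $(\xi,V)$, that $T$ contains position $t$. Take $U=\{t:p_t\ge K^{-2}\}$.

Draw $K$ conditionally independent copies $T^1,\dots,T^K$ given $(\xi,V)$. Together they reveal a position $t\notin U$ of $X_i$ with probability $1-(1-p_t)^K\ge(K-1)p_t$. Since $H[X_i]\ge H[F]\gtrsim n\ln q$,
$$K\,I[T;\xi|V]+H[V]\ge I[T^1\cdots T^K;X_i]\gtrsim(K-1)\,\mathbb E|T\setminus U|\ln q.$$
Divide by $K$. ∎

Call a pattern *common to pair $i$* if it is contained in both $X_i$ and $Y_i$. The next claim is where the small error of the code is used.

**Claim 3.** *Let $V$ consist of two patterns with sizes between $j$ and $2sn$, common respectively to two specified distinct pairs. Let $T$ have size at most $3sn$ and be common to a specified pair. Then $H[T|V]\approx0$.*

*Proof.* First consider any coupling of the present marginals of $\xi$ and $\zeta$ with $I[\xi;\zeta]=O(u)$. By (7), the relative entropy of $(X_i,Y_i)$ from the uniform distribution is $O(u)$. If $N_i$ counts its agreements, the variational formula for relative entropy gives
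$$\tfrac12\,\mathbb E[N_i]\ln q\le O(u)+n\ln(1+q^{-1/2}).$$
So $\mathbb E[N_i]=O(sn)$. Under every such coupling, a common pattern therefore has entropy $O(sn)\approx0$ given $(\xi,\zeta)$.

The present coupling qualifies, since $I[\xi;\zeta]\le I[\xi;\zeta|W]+H[W]$. Identity (4), Claim 1 and (11) now give
$$I[\xi;\zeta]\lesssim3u-u-u=u.\tag{12}$$

Form a new coupling by keeping $V$ and resampling $\xi$ and $\zeta$ independently given it. Its mutual information $\tilde I$ is at most $H[V]=O(u)$. Applying (4) to both couplings gives
$$\tilde I\approx I[\xi;\zeta]-I[\xi;\zeta|V].$$
The two pairs still have at least $j$ agreements. They remain distinct because we fixed the equality pattern. Lemma 1 and (7) therefore give
$$\ln(1/\varepsilon)\lesssim nE_\infty+\tilde I-u.$$
By (6), $\tilde I\gtrsim u$. Together with (12), this shows that $I[\xi;\zeta|V]\approx0$.

Claims 1 and 2 imply $I[T;\xi|V]\gtrsim2H[T|\xi V]$. Equivalently, $H[T|\xi V]\lesssim H[T|V]/3$. The same holds for $\zeta$. The conditional form of (4) yields
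$$0\approx I[\xi;\zeta|V]\ge H[T|V]-H[T|\xi V]-H[T|\zeta V]\gtrsim H[T|V]/3.\qquad∎$$

By Claim 1 and (11),
$$H[W_i|\xi]\lesssim u/2\quad(i=1,2),\qquad H[W_1|\xi W_2]\gtrsim u/2.\tag{13}$$

**Failure of (b).** Let $W_3$ consist of $j$ agreements of the third pair. By Claim 3, each of $W_1,W_2,W_3$ has entropy $\approx0$ given the other two.

Let $(W_1',W_3')$ be a conditionally independent copy of $(W_1,W_3)$ given $(\xi,W_2)$. Put
$$V=(W_1,W_1'),\qquad T=W_3\cup W_3'\subset X_3,$$
and let $U$ be the set from Claim 2. We show that $T$ has about $2sn$ symbols outside $U$.

We have
$$H[VW_2|\xi]=2H[W|\xi]-H[W_2|\xi]\gtrsim3u/2,\qquad H[V|\xi]\lesssim u.$$
Hence $H[W_2|\xi V]\gtrsim u/2$. Since $H[W_2|W_1W_3]\approx0$, it follows that $H[W_3|\xi V]\gtrsim u/2$. Claim 1 gives $\mathbb E|W_3\setminus U|\ln q\gtrsim u$. The same holds for $W_3'$.

Moreover,
$$H[W_3'|\xi W_2W_3]=H[W_3|\xi W_2]\gtrsim H[W_1|\xi W_2]\gtrsim u/2.$$
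Apply Claim 1 with the positions of $W_3$ as the distinguished set. It shows that the expected overlap of $W_3$ and $W_3'$ is $O(\omega sn)$.

Thus $\mathbb E|T\setminus U|\ln q\gtrsim2u$. By Claim 2,
$$2u\lesssim I[T;\xi|V]\le H[T|V]\le H[W_2]+H[W_3|W_1W_2]+H[W_3'|W_1'W_2]\lesssim3u/2.$$
This is impossible for small $\omega$.

**Failure of (c).** Take $i=1$, the other case being identical. Let $W^+$ consist of $\lceil\theta sn\rceil$ agreements of pair 1 outside $W_1$. Obtain $W^-$ by deleting the same number of symbols from $W_1$. Claim 3 gives
$$H[W^+|W_1W_2]\approx0,\qquad H[W_1|W^-W^+W_2]\approx0.\tag{14}$$

Apply Claim 2 to $T=W_1\cup W^+$ and $V=W_2$, obtaining $U$. By (13), (14) and Claim 1,
$$\mathbb E|T\setminus U|\ln q\lesssim I[T;\xi|W_2]\lesssim H[W_1]-H[W_1|\xi W_2]\lesssim u.$$
But (13) and Claim 1 also give $\mathbb E|W_1\setminus U|\ln q\gtrsim u$. Hence $\mathbb E|W^+\setminus U|\ln q\approx0$, and Claim 1 gives $H[W^+|\xi W_2]\approx0$. Using (14) once more,
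$$u/2\lesssim H[W_1|\xi W_2]\lesssim H[W^-|\xi]\lesssim(1-\theta)u/2.$$
This is impossible when $\omega$ is small compared with $\theta$. The lemma follows. ∎

### 4.3 Relation to previous works

A joint encoder does best by describing the most probable pairs, which are those with the most agreements. Describing all pairs with at least $\kappa n$ agreements, where $1/q<\kappa<\beta$, gives saving $D(\kappa\|1/q)$ and exponent $D(\kappa\|\beta)$. Here $D$ is the binary relative entropy.

If the saving is $\gamma s$ for a fixed $\gamma>0$, then $\kappa\sim2\gamma s/\ln q$. Consequently
$$D(\kappa\|\beta)=E_\infty-\kappa\ln(1/\kappa)+O(\kappa)=E_\infty-(\gamma+o(1))s.$$
This proves the first row of the table. The other rows follow from (3) and Theorem 1, which allows either saving to be zero.

Now let $\varepsilon=e^{-n(E_0-\gamma s)}$. The same calculation gives
$$H_0^\varepsilon[XY]=2n\ln q-(2+\gamma+o(1))sn.$$
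By (3) and Theorem 1, the least sum length for separate encoders is $2n\ln q-(\gamma+o(1))sn$. This proves (1).

## 5 Distributed source coding of additive sources

### 5.1 Proof of Theorem 2

We use the usual random linear code estimate, with a prescribed subcode.

**Lemma 4.** *Let $Z$ take values in $\mathbb F_q^N$, let $L$ be a subspace, and let $\dim L\le k\le N$. For every $\rho\ge1$, some $k$-dimensional subspace $C\supseteq L$ satisfies*
$$\sum_{d\in C\setminus L}B_Z(d)\le e^{\Lambda_\rho[Z]}q^{-\rho(N-k)}.$$

*Proof.* Choose $C$ uniformly. It contains each $d\notin L$ with probability at most $q^{k-N}$. By subadditivity of $t^{1/\rho}$,
$$\mathbb E\Big(\sum_{d\in C\setminus L}B_Z(d)\Big)^{1/\rho}\le q^{k-N}\sum_dB_Z(d)^{1/\rho}.\qquad∎$$

**Code generation:** Write $x=(x_0,x_1)$ and $y=(y_0,y_1)$, and take $\psi,M_{y_1},c_{y_1}$ from Definition 3.

Apply Lemma 4 to $Z_0$ with $L=0$ to obtain $C'\subseteq\mathbb F_q^{n_0}$ of dimension $n_0-m_A+r$. Write $C'=J\mathbb F_q^r\oplus C''$, where $J$ is linear and injective. For each $y_1$, put
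$$L_{y_1}=\{(Jv+d,\,-M_{y_1}v):v\in\mathbb F_q^r,\ d\in C''\}.$$
Projection onto the first component maps $L_{y_1}$ bijectively to $C'$.

Apply Lemma 4 to $Z^*=(Z_0,\pi(Z_1))$ to extend $L_{y_1}$ to a subspace $C_{y_1}$ of dimension $2n-m_A-m_B$. The hypotheses ensure that this dimension lies between $\dim C'$ and $n$.

**Encoding:** Alice sends the coset $x_0+J\psi(x_1)+C''$, using $m_A$ symbols.

Bob sends $y_1$, the coset $(y_0,0)+C_{y_1}$, and the component of $y_0$ in $C''$ with respect to a fixed complement. He uses
$$n_1+(m_A+m_B-n)+(n_0-m_A)=m_B$$
symbols.

**Decoding:** Since $C''\times\{0\}\subseteq C_{y_1}$, Charlie can compute
$$(z_0+J\psi(x_1),\,c_{y_1})+C_{y_1}=(z_0,\pi(z_1))+C_{y_1}.$$
The equality holds because $(J\psi(x_1),-M_{y_1}\psi(x_1))\in L_{y_1}$.

He chooses the most probable value of $Z^*$ in this coset. If it is correct, he recovers in turn $z_0$, $z_1$, $x_1$, $x_0+C''$ and $y_0+C''$. Bob's last component then gives $y_0$, and hence $x_0$.

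**Probability of error:** Given $Y_1=y_1$, the error probability $P_e$ satisfies
$$P_e\overset a\le\sum_{d\in C_{y_1}\setminus\{0\}}B_{Z^*}(d)\overset b\le\sum_{d\in C_{y_1}\setminus L_{y_1}}B_{Z^*}(d)+\sum_{d\in C'\setminus\{0\}}B_{Z_0}(d).$$
Here $a$ is the Bhattacharyya bound, using the independence of $Z^*$ and $Y_1$. Step $b$ uses $B_{Z^*}(d_0,d_1)\le B_{Z_0}(d_0)$. The two applications of Lemma 4 give (2). ∎

### 5.2 Proof of Theorem 3

By (5), the expression maximized in $E_{\rm ex}(R)$ is
$$E_0-R+(\rho-1)\big(\ln q-R-H_{1/\rho}[\Delta]\big).$$
Since $R<R_{\rm ex}$, it exceeds $E_0-R$ for $\rho$ slightly above 1. It tends to $-\infty$ because $R>0$ and $\Delta$ has full support. Fix a maximizer $\rho>1$, and put $\alpha=1/\rho$.

The distribution $\mu$ of $\tilde Z$ has full support and is nonuniform. Strict concavity gives
$$\sum_d\Big(\sum_z\mu(z)\mu(z+d)\Big)^\alpha>\sum_{d,z}\mu(z)\mu(z+d)^\alpha=\sum_z\mu(z)^\alpha.$$
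Thus $H_\alpha[\Delta]>H_\alpha[\tilde Z]$. We remove almost all of this excess by relabelling blocks of $m$ letters.

Order $\mathbb F_q^m$ so that its first $q^i$ elements form a subspace $V_i$, and put $V_{-1}=\emptyset$. Let $\pi$ assign these labels in order of decreasing noise probability. Write $\mu_0\ge\mu_1\ge\cdots$ for the distribution of $\pi(\tilde Z^m)$. Let $\Delta_\pi$ be the difference of two independent samples from it.

If $d\in V_i\setminus V_{i-1}$ with $i\ge1$, then $z$ and $z+d$ cannot both lie in $V_{i-1}$. So $\Pr\{\Delta_\pi=d\}\le2\mu_{q^{i-1}}$. There are at most $q|V_{i-1}\setminus V_{i-2}|$ such $d$, and each label in $V_{i-1}\setminus V_{i-2}$ has probability at least $\mu_{q^{i-1}}$. Also $\Pr\{\Delta_\pi=0\}\le\mu_0$. Summing the $\alpha$-th powers gives
$$H_\alpha[\Delta_\pi]\le mH_\alpha[\tilde Z]+\frac{\ln(2q+1)}{1-\alpha}.$$
By (5), we can therefore fix $m$ with
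$$g:=\Lambda_\rho[Z]-\Lambda_\rho[\pi(Z^m)]/m>0.$$

Apply Theorem 2 with $\pi$ acting blockwise on $n_1=\tau n+O(1)$ letters, and with $r=q^mn_1/m$. Since $r_A,r_B>0$ and $R<\ln q$, its hypotheses hold for small fixed $\tau>0$. The two terms of (2) have exponents
$$E_{\rm ex}(R)+\tau g\qquad\text{and}\qquad E_{\rm ex}(R)+\rho r_B-O(\tau).$$
Both exceed $E_{\rm ex}(R)$ for small $\tau$. ∎

### 5.3 Proof of Theorem 4

We first give an explicit binary relabelling. Let $Z$ be Bernoulli with parameter $p\in(0,1/2)$, and put $b=2\sqrt{p(1-p)}$. Define
$$\pi(z_1,z_2,z_3)=\big(z_1+z_2,\ z_1+z_3,\ z_1+(z_1+z_2)(z_1+z_3)\big).$$
The last coordinate is the majority bit. This permutation has rank at most 3, with $\psi=\pi$, because
$$\pi(x+y)=\pi(x)+\pi(y)+\big(0,0,\pi_1(x)\pi_2(y)+\pi_2(x)\pi_1(y)\big).$$

Put $v=\sqrt{p/(1-p)}$. The square roots of the probabilities of $\pi(Z^3)$ are proportional to $1,v,v,v$ when the last bit is zero, and to $v^3,v^2,v^2,v^2$ when it is one. Hence $B_{\pi(Z^3)}$ takes the values $1$ and $b^3$ once each, and the values
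$$b+\delta,\qquad b^2-\delta,\qquad\text{where }\delta=b^2(1-b)/2,$$
three times each.

Write $\lambda_\rho=\Lambda_\rho[Z]$ and $\lambda_\rho^*=\Lambda_\rho[\pi(Z^3)]/3$. As $\rho\to\infty$,
$$\rho\ln2-\lambda_\rho\to\tfrac12\ln\tfrac1b,\qquad
\rho\ln2-\lambda_\rho^*\to\tfrac12\ln\tfrac1b+\tfrac18\ln\frac{b^3}{(b+\delta)(b^2-\delta)}.\tag{15}$$
The last term is positive.

Let the noise on $\mathbb F_2^2$ be $(Z,Z')$, where $Z'$ is an independent Bernoulli variable with parameter $\nu>0$. View $n$ letters as $2n$ bits. Apply Theorem 2 with $\pi$ acting on half of the $Z$-bits, and with
$$r=n/2,\qquad m_A=3n/2,\qquad m_B=(3/2-\gamma)n,$$
up to rounding. The smaller of the two exponents in (2) is
$$\rho(1-\gamma)\ln2-(\lambda_\rho+\lambda_\rho^*)/2-\Lambda_\rho[Z'].$$
By (15), it exceeds $\frac12\ln(1/b)$ if we first choose $\rho$ large and then choose $\gamma,\nu>0$ small.

Now consider a code with the same lengths, error $\varepsilon$, and a linear encoder. The following argument uses only $m_A+m_B$, so we may suppose that this encoder is Alice's. Let $L$ be its kernel.

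Bob's bins of size at least $2^{2n-m_B-1}$ carry at least half of the probability. One of them, $\mathcal B$, has conditional error at most $2\varepsilon$. Encode a message $(y,a)\in\mathcal B\times L$ as $y+a$, and send it through the additive channel. Applying Alice's map to the output and running Charlie's decoder recovers $y$ and the noise, and hence $a$. This is a channel code with at least $2^{(1+\gamma)n-1}$ messages and error at most $2\varepsilon$.

Group its messages by the $n$ codeword bits exposed to $Z'$. The same averaging gives a class with at least $2^{\gamma n-2}$ messages and error at most $4\varepsilon$. This class is a code for the binary symmetric channel with crossover probability $p$.

The zero-rate bound of Shannon, Gallager and Berlekamp [18] states that codes of positive rate for this channel have average error at least $b^{n/2}e^{-o(n)}$. Thus the exponent is at most $\frac12\ln(1/b)$. ∎

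## 6 Conclusion

For large symmetric alphabets, in the range of Theorem 1, separate encoders pay a sum-rate penalty that the three single-encoder bounds miss. Random binning gives the correct leading value of that penalty. For additive sources with nonuniform noise of full support, the expurgated exponent is not optimal in the expurgation range when both encoders compress.

Our converse does not cover small alphabets or savings close to the critical value. The exact two-encoder exponent at high rates for a fixed alphabet remains open.

## References

1. N. A. Warsi, "Simple one-shot bounds for various source coding problems using smooth Rényi quantities," arXiv, 2015.
2. S. Chen, M. Effros and V. Kostina, "Lossless source coding in the point-to-point, multiple access, and random access scenarios," *IEEE Trans. Inf. Theory*, 2020.
3. S. T. Jose and A. A. Kulkarni, "Improved finite blocklength converses for Slepian–Wolf coding via linear programming," *IEEE Trans. Inf. Theory*, 2019.
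4. I. Csiszár and J. Körner, "Towards a general theory of source networks," *IEEE Trans. Inf. Theory*, 1980.
5. Y. Oohama and T. S. Han, "Universal coding for the Slepian–Wolf data compression system and the strong converse theorem," *IEEE Trans. Inf. Theory*, 1994.
6. A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, I and II," *IEEE Trans. Inf. Theory*, 1988.
7. A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, 2005.
8. D. Chumbalov and A. Romashchenko, "On the combinatorial version of the Slepian–Wolf problem," *IEEE Trans. Inf. Theory*, 2018.
9. K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.
10. Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.
11. I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, 1982.
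12. J. Chen, D. He, A. Jagmohan, L. A. Lastras-Montaño and E. Yang, "On the linear codebook-level duality between Slepian–Wolf coding and channel coding," *IEEE Trans. Inf. Theory*, 2009.
13. B. G. Kelly and A. B. Wagner, "Improved source coding exponents via Witsenhausen's rate," arXiv:1001.3885.
14. U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," *Proc. STOC*, 1994.
15. B. Applebaum, Y. Ishai and E. Kushilevitz, "Cryptography in NC⁰," *SIAM J. Comput.*, 2006.
16. R. G. Gallager, "Source coding with side information and universal coding," MIT report LIDS-P-937, 1976.
17. F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory A*, 1986.
18. C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, II," *Information and Control*, 1967.
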